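# Quantizer Overload in QC-ODKLA: Divergence and Bit–Regret Trade-offs for Censored Linearized ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how the regret of QC-ODKLA, a quantized and censored linearized ADMM for decentralized online kernel learning, depends on the number $b$ of bits sent per coordinate. We consider convex Lipschitz losses without a ridge term, constant ADMM parameters in a fixed ratio, and a symmetric saturating quantizer whose range holds at least one gradient step. On every fixed connected network with fixed censoring constants, the best worst-case regret over all step sizes and ranges is $\Theta(\sqrt{T(1+2^{-b}\log T)})$ once $b$ exceeds a constant. The lower bound holds for every $b$. Hence no fixed word length gives $\mathcal O(\sqrt T)$ regret, and $\log_2\log T\pm\mathcal O(1)$ bits are necessary and sufficient. The cause is an irreversible instability that the initial silent period can set off. For logistic regression with pure-noise labels, we give parameters for which quantization alone and censoring alone each yield $\mathcal O(\sqrt T)$ regret, while together they yield expected regret $\Theta(T^{7/2})$. Without censoring, on an even ring of $N$ agents with equal ADMM parameters, $\log_2N\pm\mathcal O(1)$ bits are necessary and sufficient for $\mathcal O(N\sqrt T)$ regret.**

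***Index Terms*—Decentralized online kernel learning, linearized ADMM, quantization, communication censoring, slope overload, regret lower bounds.**

## I. Introduction

In decentralized online kernel learning, networked agents fit a common nonlinear function to separate data streams. Random features [2] give them a parameter vector of fixed length on which to agree [3], and linearized ADMM [4] updates that vector in closed form. To save communication, the QC-ODKLA algorithm of Xu, Wang, Chen and Tian [1] adds two devices, following [5]. An agent stays silent while its unreported change is below a threshold $\alpha\beta^t$. Otherwise it sends that change with $b$ bits per coordinate.

A regret of $\mathcal O(\sqrt T)$ is stated in [1, Theorem V.4], with both devices entering only through a constant. The argument assumes in advance that the iterates are bounded. It also uses an error estimate [1, Lemma V.3] that is valid only while the quantizer's input stays in range. With $b$ bits, however, the range is only $2^b$ times the resolution. This leaves open whether any tuning keeps the resolution fine and the input in range, and what happens when the input leaves the range.

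Earlier work on finite quantizers mostly aims to prevent overload. Li et al. [6] choose a gain and a decaying scale for which average consensus never saturates. Saha et al. [7] control the probability of saturation when differences are exchanged. Zhu and Chen [8] allow saturation in consensus ADMM, but they quantize the state rather than its increments. Han et al. [9] study quantized linearized ADMM for static optimization. Upper and lower regret bounds for compressed decentralized online optimization appear in [10]–[12]. These concern compressors whose error is a fraction of their input, so overload does not arise, and for convex losses the dependence on the horizon remains $\sqrt T$.

We analyze the overloaded iteration itself. The public copy integrates the quantizer's output, the dual variable integrates the public copies, and the primal variable integrates the dual. Fuller [13] and Sussmann and Yang [14] showed that saturated linear feedback cannot globally stabilize three integrators in series, and this is the idea behind our examples. We need a quantitative version for a discrete-time network with censoring and arbitrary bounded gradients. We obtain it from a Chetaev function containing a Popov-type term (see [15] for both notions). Under the assumptions of Section III, the contributions are as follows.

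- On every fixed connected network with fixed censoring constants, optimally tuned QC-ODKLA has worst-case regret $\Omega(\sqrt{T(1+2^{-b}\log T)})$. This is attained when $b$ exceeds a constant.
- We give an i.i.d. example in which each device is harmless alone, but their combination has expected regret $\Theta(T^{7/2})$.
- With censoring off and equal ADMM parameters, we determine up to an additive constant the word length needed for $\mathcal O(N\sqrt T)$ regret on an even ring.

Sections II and III give the model. Section IV analyzes the iteration inside and outside the quantizer's range. Section V states the regret bounds, and Section VI concludes. The longer proofs are in the Appendix.

**Notation.** Bold letters denote inputs and an agent's feature-space vectors. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on the horizon, the step size, the quantizer's range or $b$.

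## II. Preliminaries

### A. Network and communication models

The agents form a connected undirected graph with $N\ge2$ nodes, degree matrix $D$ and adjacency matrix $W$. Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$.

The quantizer of [1] with symmetric range $[-v,v)$ and $b\ge1$ bits has resolution $\Delta=2^{1-b}v$. Its largest output is $V=v-\Delta/2\ge v/2$. Inputs outside the range are not treated in [1], and we send them to the nearest level:

$$Q(h)=\begin{cases}\Delta(\lfloor h/\Delta\rfloor+\frac12),&-v\le h<v,\\ V\operatorname{sign}(h),&\text{otherwise.}\end{cases}\tag{1}$$

Thus $Q$ is nondecreasing, never vanishes, and jumps at $0$. Also $|Q(h)-h|\le\Delta/2$ for $|h|\le v$. On vectors it acts coordinatewise.

### B. Random feature mapping

All agents share Gaussian frequencies $\boldsymbol\omega_1,\dots,\boldsymbol\omega_L$ and use

$$\boldsymbol\phi(\mathbf x)=L^{-1/2}\big(\cos\boldsymbol\omega_l^\top\mathbf x,\ \sin\boldsymbol\omega_l^\top\mathbf x\big)_{l=1}^L.\tag{2}$$

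This is a unit vector with coordinates bounded by $L^{-1/2}$. The vector $\boldsymbol\phi(\mathbf 0)$ does not depend on the frequencies.

## III. Problem Statement

Let $\eta,\rho>0$ be the ADMM parameters, and put $m_i=\eta+2\rho d_i$. QC-ODKLA starts from $\boldsymbol\theta_{i,1}=\boldsymbol\gamma_{i,1}=\mathbf0$ and $\hat{\boldsymbol\theta}_{i,1}=Q(\mathbf0)$. Given costs $\mathcal L_{i,t}$, it computes

$$\begin{aligned}
\boldsymbol\theta_{i,t+1}&=\boldsymbol\theta_{i,t}-\frac1{m_i}\Big[\nabla\mathcal L_{i,t}(\boldsymbol\theta_{i,t})+\rho\sum_{j\in\mathcal N_i}(\hat{\boldsymbol\theta}_{i,t}-\hat{\boldsymbol\theta}_{j,t})+\boldsymbol\gamma_{i,t}\Big],\\
\mathbf h_{i,t}&=\boldsymbol\theta_{i,t+1}-\hat{\boldsymbol\theta}_{i,t},\\
\hat{\boldsymbol\theta}_{i,t+1}&=\hat{\boldsymbol\theta}_{i,t}+Q(\mathbf h_{i,t})\,\mathbb 1\{\|\mathbf h_{i,t}\|_2\ge\alpha\beta^t\},\\
\boldsymbol\gamma_{i,t+1}&=\boldsymbol\gamma_{i,t}+\rho\sum_{j\in\mathcal N_i}(\hat{\boldsymbol\theta}_{i,t+1}-\hat{\boldsymbol\theta}_{j,t+1}).
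\end{aligned}\tag{3}$$

Here $\beta\in(0,1)$ and $\alpha\ge0$. Taking $\alpha=0$ turns censoring off. Define

$$a=\frac1{\sqrt L\min_im_i},\qquad a_-=\frac1{\sqrt L\max_im_i}.$$

**Assumption III.1.** Each cost has the form $\mathcal L_{i,t}(\boldsymbol\theta)=\ell_{i,t}(\boldsymbol\theta^\top\boldsymbol\phi(\mathbf x_{i,t}))$, where $\ell_{i,t}$ is convex and differentiable and $|\ell_{i,t}'|\le1$.

**Assumption III.2.** The graph, $L$, $\alpha$, $\beta$ and the ratio $\kappa=\rho/\eta$ do not depend on $T$. The parameters $\eta,v,b$ may depend on $T$, subject to $v\ge a$.

The first assumption imposes the global gradient bound of [1, Assumption V.1], which excludes a ridge term. In the second, $v\ge a$ says that one gradient step fits in the range. The theorem in [1] takes $\kappa=1$. We optimize over the common scale of $\eta$ and $\rho$.

As in [1], each cost is charged at the iterate of the agent that receives it:

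$$\mathcal R(T)=\max_{\|\boldsymbol\theta^\star\|_2\le1}\sum_{t=1}^T\sum_{i=1}^N\big(\mathcal L_{i,t}(\boldsymbol\theta_{i,t})-\mathcal L_{i,t}(\boldsymbol\theta^\star)\big).\tag{4}$$

Let $\mathcal R^*(T)$ be its supremum over all streams satisfying Assumption III.1. The best guarantee available with $b$ bits is

$$\mathcal R_b(T)=\inf_{\eta>0,\ v\ge a}\mathcal R^*(T).\tag{5}$$

**Remark 1.** Independent gradient descent, with no communication, attains $\mathcal O(N\sqrt T)$ for (4) [16]. Larger lower bounds must therefore be specific to an algorithm, as ours are. They must also exclude tunings that effectively disconnect the agents, which Assumption III.2 does.

## IV. Dynamics of the Quantized Iteration

### A. Reduction to one coordinate

Fix one of the $2L$ coordinates. Let $\theta_t,p_t,h_t\in\mathbb R^N$ collect that coordinate of $\boldsymbol\theta_{i,t},\hat{\boldsymbol\theta}_{i,t},\mathbf h_{i,t}$ across agents. Let $\gamma_t$ and $w_t$ collect that coordinate of $\boldsymbol\gamma_{i,t}/m_i$ and $\nabla\mathcal L_{i,t}(\boldsymbol\theta_{i,t})/m_i$. With $P=\rho\operatorname{diag}(m_i)^{-1}(D-W)$, (3) becomes

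$$\theta_{t+1}=\theta_t-w_t-Pp_t-\gamma_t,\qquad p_{t+1}=p_t+u_t,\qquad\gamma_{t+1}=\gamma_t+Pp_{t+1}.\tag{6}$$

Here $\|w_t\|_\infty\le a$. The entry $u_{i,t}$ is $Q(h_{i,t})$, or $0$ if agent $i$ is censored.

Put $m=\sum_im_i$. On $\mathbb R^N$ we use the weighted quantities

$$\langle x,x'\rangle=\sum_i\frac{m_i}mx_ix_i',\qquad\|x\|=\langle x,x\rangle^{1/2},\qquad\|x\|_1=\sum_i\frac{m_i}m|x_i|.$$

We write $\bar x=\langle x,\mathbf1\rangle$ and $x^\circ=x-\bar x\mathbf1$. The weights and $P$ depend only on the graph and $\kappa$. The matrix $P$ is self-adjoint for this inner product, its spectrum lies in $[0,1)$, and its kernel consists of the constant vectors. In particular $\bar\gamma_t=0$ and $\bar\theta_{t+1}=\bar\theta_t-\bar w_t$.

Our worst-case examples use *zero-input streams*, in which every $\mathbf x_{i,t}=\mathbf0$ and every $\ell_{i,t}$ is linear. The $L$ cosine coordinates then coincide, and agent $i$ predicts $\sqrt L\,\theta_{i,t}$. Any $w_t$ with $\|w_t\|_\infty\le a_-$ can be realized. Comparing with $\boldsymbol\theta^\star=\mathbf0$ gives

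$$\mathcal R(T)\ge\sqrt L\sum_{t,i}\ell'_{i,t}\theta_{i,t}=Lm\sum_t\langle w_t,\theta_t\rangle.\tag{7}$$

Since (3) is deterministic, a zero-input stream chosen in response to the iterates can be computed in advance. It works for every draw of the frequencies.

### B. Inside the range

Let $e_t=\theta_t-p_t$, and set all variables to zero for $t\le0$. By (6), $p_t$ follows the unquantized recursion with input $w_t+e_{t+1}-e_t$. At an eigenvalue $\mu=\sin^2\vartheta$ of $P$, with $0\le\vartheta<\pi/2$, the impulse response satisfies $k_1=1$, $k_2=1-2\mu$ and $k_{j+1}=(1-\mu)(2k_j-k_{j-1})$ for $j\ge2$. Hence, for $j\ge1$,

$$k_j(\mu)=\cos^{j-2}\vartheta\,\cos j\vartheta,\qquad \delta_j(\mu):=k_{j+1}-k_j=-\sin\vartheta\,\cos^{j-2}\vartheta\,\sin(j+1)\vartheta.\tag{8}$$

These are polynomials in $\mu$. Setting $\delta_0=1$ and summing by parts gives

$$\theta_t=-\sum_{j\ge1}k_j(P)w_{t-j}-\sum_{j\ge1}\delta_j(P)e_{t-j},\tag{9}$$

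$$h_t=-\sum_{j\ge0}\delta_j(P)w_{t-j}-\sum_{j\ge0}(\delta_{j+1}-\delta_j)(P)e_{t-j}.\tag{10}$$

Define $A=\sum_{j\ge0}\|\delta_j(P)\|_{\infty\to\infty}$, which is finite by (8).

**Lemma IV.1.** *Let $\zeta\ge\Delta/2$ and $v\ge A(a+2\zeta)$. Suppose $|h_{i,t}|\le\zeta$ whenever agent $i$ is censored. Then $\|h_t\|_\infty\le v$ and $\|e_{t+1}\|_\infty\le\max\{\Delta/2,\alpha\beta^t\}$ for all $t$.*

*Proof.* We have $\|e_1\|_\infty=\Delta/2$. If $\|e_s\|_\infty\le\zeta$ for $s\le t$, then (10) gives $\|h_t\|_\infty\le v$. Since $e_{t+1}=h_t-u_t$, a transmitting agent has error at most $\Delta/2$. A censored agent has error at most $\min\{\zeta,\alpha\beta^t\}$. Induction completes the proof. ∎

### C. Outside the range

In this subsection all variables are measured in units of $V$. Thus $\|u_t\|_\infty\le1$, $\|w_t\|_\infty\le2$ and $\|p_t\|_\infty\le t$, and the threshold is $\tau_t=\alpha\beta^t/V$. By (6), $\|\theta_t\|_\infty=\mathcal O(t^3)$ always. We show that from certain states this growth cannot be avoided.

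Let $q_t=\langle p_t,Pp_t\rangle$, and let $P^+$ be the inverse of $P$ on mean-zero vectors. Define

$$\begin{aligned}
F_t&=\langle p_t^\circ,h_t\rangle+\tfrac12\|p_t^\circ\|^2+\tfrac12\langle\gamma_t,P^+\gamma_t\rangle,\\
G_t&=\|h_t\|_1-|\bar h_t|+\langle p_t,\gamma_t\rangle+q_t,\qquad\Phi_t=F_t+3G_t.
\end{aligned}\tag{11}$$

**Lemma IV.2.** *If $t\ge2$ and $\tau_{t-1}\le2$, then*

$$\Phi_t-\Phi_{t-1}\ge q_t+\|h_{t-1}\|_1-\bar u_{t-1}\bar h_{t-1}-\langle p_t^\circ,w_t\rangle-30.\tag{12}$$

*Proof.* Write $u=u_{t-1}$. From (6),

$$h_t-h_{t-1}=-(w_t+u+Pp_t+\gamma_t).\tag{13}$$

We always have $u_ih_{i,t-1}\ge0$. If $|h_{i,t-1}|\ge2$, then agent $i$ transmits and $u_i=\operatorname{sign}h_{i,t-1}$. Therefore $\langle u,h_{t-1}\rangle\ge\|h_{t-1}\|_1-2$. Also $\langle u,h_t\rangle\le\|h_t\|_1$. Together with (6) and (13), these facts give

$$\begin{aligned}
\|h_t\|_1-\|h_{t-1}\|_1&\ge-\langle u,Pp_t+\gamma_t\rangle-5,\\
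|\bar h_t|-|\bar h_{t-1}|&\le3,\\
\langle p_t,\gamma_t\rangle-\langle p_{t-1},\gamma_{t-1}\rangle&=\langle u,\gamma_t\rangle+q_t-\langle u,Pp_t\rangle,\\
q_t-q_{t-1}&=2\langle u,Pp_t\rangle-\langle u,Pu\rangle.
\end{aligned}$$

Hence $G_t-G_{t-1}\ge q_t-9$. The increments of the three terms of $F_t$ are, in order,

$$\begin{gathered}\langle u^\circ,h_{t-1}\rangle-\langle p_t^\circ,w_t+u\rangle-q_t-\langle p_t,\gamma_t\rangle,\\ \langle p_t^\circ,u\rangle-\tfrac12\|u^\circ\|^2,\qquad\langle p_t,\gamma_t\rangle-\tfrac12q_t.\end{gathered}$$

Their sum is at least $\|h_{t-1}\|_1-\bar u\bar h_{t-1}-\langle p_t^\circ,w_t\rangle-\frac32q_t-\frac52$. Adding $3(q_t-9)$ proves (12). ∎

Connectivity gives $q_t\ge c\|p_t^\circ\|^2$. Hence, for any data, (12) implies

$$\Phi_t-\Phi_{t-1}\ge\tfrac12q_t+\big(\|h_{t-1}\|_1-|\bar h_{t-1}|\big)-C.\tag{14}$$

The term in parentheses is nonnegative. It is large when agents are overloaded in opposite directions. Since $\|h\|_1-|\bar h|\le\|h^\circ\|_1$, we also have

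$$|\Phi_t|\le C\big(\|p_t^\circ\|\|h_t^\circ\|+\|p_t^\circ\|^2+\|\gamma_t\|^2+\|h_t^\circ\|\big).\tag{15}$$

**Lemma IV.3 (No return).** *There are $\Lambda_0,c>0$, depending only on the graph and $\kappa$, with the following property. Suppose $\tau_{t_0}\le2$, $\Phi_{t_0}\ge\Lambda^{5/4}$ and $|\bar h_{t_0}|\le\Lambda$ for some $\Lambda\ge\Lambda_0$. Then, for every continuation of the data and every $T\ge4(t_0+\Lambda)$,*

$$\sum_{t\le T}\|\theta_t\|_1\ge cT^4.\tag{16}$$

*Proof.* See Appendix A. ∎

An initial silent period can lead to such a state.

**Lemma IV.4.** *Suppose no agent transmits before round $t_1$, and*

$$\|\theta_{t_1}\|_\infty\le\Lambda,\qquad\max_i\theta_{i,t_1}\ge\Lambda^{0.99},\qquad\min_i\theta_{i,t_1}\le-\Lambda^{0.99},\qquad\tau_{t_1}\le\Lambda^5.$$

*If $\Lambda$ exceeds a constant depending on the graph, $\kappa$ and $\beta$, then (16) holds for every continuation and every $T\ge12(t_1+\Lambda)$.*

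*Proof.* We have $p_{t_1}=p_1$ and $\gamma_{t_1}=0$. Let $n=\lceil\Lambda^{0.3}\rceil$. For $0\le k\le n$, (6) gives

$$\|p_{t_1+k}\|_\infty\le k+1,\qquad\|\gamma_{t_1+k}\|_\infty=\mathcal O(k^2),\qquad\|h_{t_1+k}-\theta_{t_1}\|_\infty=\mathcal O(\Lambda^{0.9}).$$

Throughout these rounds, $h$ has entries of both signs with modulus at least $\Lambda^{0.99}/2$. Thus $\|h\|_1-|\bar h|\ge c\Lambda^{0.99}$, and also $|\bar h|\le2\Lambda$.

After $k_0=\mathcal O(\log\Lambda)$ rounds the threshold is at most $2$. At that time (15) gives $|\Phi|=\mathcal O(\Lambda\log\Lambda)$. Summing (14) over the remaining rounds gives $\Phi_{t_1+n}\ge c\Lambda^{1.29}\ge(2\Lambda)^{5/4}$. Now apply Lemma IV.3 with $2\Lambda$. ∎

## V. Regret Analysis

We return to the original units, in which the right side of (16) is $cVT^4$. Assumptions III.1 and III.2 are in force. Unless stated otherwise, constants may depend on the graph, $\kappa,L,\alpha$ and $\beta$.

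**Lemma V.1.** *Let $E_t=\max_i\|\boldsymbol\theta_{i,t}-\hat{\boldsymbol\theta}_{i,t}\|_\infty$. Then $\mathcal R(T)\le C(\eta+T/\eta+\sum_{t\le T}E_t)$.*

*Proof.* Linearize the costs and split each coordinate into its mean and its mean-zero part. The mean follows gradient descent, so the usual telescoping argument [17] gives

$$\mathcal R(T)\le\frac m2+m\sum_{\text{coordinates}}\ \sum_{t\le T}\Big(\frac{\bar w_t^2}2+\langle w_t,\theta_t^\circ\rangle\Big).\tag{17}$$

On mean-zero vectors the coefficients in (9) decay geometrically. Hence $\sum_t\|\theta_t^\circ\|\le C(Ta+\sum_tE_t)$. Finally, $m=\Theta(\eta)$ and $a=\Theta(1/\eta)$. ∎

The next lemma shows that a coarse resolution costs regret at a constant rate. It does not use the condition $v\ge a$.

**Lemma V.2.** *For $T\ge20$,*

$$\mathcal R^*(T)\ge cN\big(\min\{\eta,T\}+T/\eta\big).$$

*If in addition $\alpha\beta^{\lfloor T/2\rfloor}\le a_-/8$, then $\mathcal R^*(T)\ge cN\sqrt L\,\Delta T$. The constant $c$ depends only on the graph and $\kappa$. On even rings with $\kappa=1$ it is absolute.*

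*Proof.* See Appendix B. ∎

So the resolution should be comparable to one gradient step. By Lemma IV.4, the range must be comparable to all the steps taken during the initial silence. These two requirements determine the trade-off.

**Theorem V.3.** *Let $\alpha>0$. There are constants $c,C,b_0,T_0$ such that, for $T\ge T_0$,*

$$c\sqrt{T(1+2^{-b}\ln T)}\le\mathcal R_b(T)\le C\sqrt{T(1+2^{-b}\ln T)}.$$

*The lower bound holds for all $b\ge1$, and the upper bound for all $b\ge b_0$. In particular, $\mathcal R_b(T)=\mathcal O(\sqrt T)$ if and only if $b\ge\log_2\ln T-\mathcal O(1)$.*

*Proof.* See Appendix C. ∎

Divergence also occurs on i.i.d. data.

**Theorem V.4.** *Let $\alpha>0$, $\eta=\sqrt T$ and $v=Ka$ for a constant $K\ge1$, with any $b\ge1$. Let the samples be i.i.d. across agents and rounds. Suppose the inputs have a density, the labels are uniform on $\{-1,1\}$ and independent of the inputs, and the loss is logistic. Then, for almost every draw of the frequencies:*

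1. *With probability at least $1-2^{1-N}-o(1)$, we have $\sum_{t,i}\|\boldsymbol\theta_{i,t}\|_2=\Theta(T^{7/2})$. Moreover, $\mathbb E\,\mathcal R(T)=\Theta(T^{7/2})$.*
2. *If $K\ge3A$ and $2^b\ge4A$, then turning off either censoring or quantization, with all other parameters unchanged, gives $\mathcal R(T)=\mathcal O(\sqrt T)$ on every stream.*

*The constants may also depend on $K$, the frequencies and the input distribution.*

*Proof.* See Appendix D. ∎

Without censoring, the word length need not grow with $T$. It can still be forced to grow with the network, because slow modes of (6) resonate.

**Theorem V.5.** *Consider a ring with an even number $N\ge4$ of agents, $\rho=\eta$ and $\alpha=0$. There are absolute constants $c,C$ such that*

$$\begin{aligned}\mathcal R_b(T)&\ge cN\sqrt{T(1+2^{-b}N)}&&\text{for all }b\ge1\text{ and }T\ge T_0(N),\\ \mathcal R_b(T)&\le CN\sqrt T&&\text{if }2^b\ge CN.\end{aligned}$$

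*Proof.* See Appendix E. ∎

**Remark 2.** If the quantizer does not depend on $T$, Lemma V.2 gives linear regret for every $\eta$. Assuming bounded iterates does not remove this obstruction. For $\eta=\sqrt T$, $b\ge b_0$ and large $T$, Appendix C shows that no overload occurs. The stream used for the second bound of Lemma V.2 keeps $\bar\theta_t=0$, so its iterates are bounded by (9).

**Remark 3.** The factor $\ln T$ disappears if the threshold is allowed to scale with the step size. Take $\alpha\le a$, $v=7Aa$, $2^b\ge4A$ and $\eta=\sqrt T$. Lemma IV.1 applies with $\zeta=\max\{a,\Delta/2\}$, and Lemma V.1 then gives $\mathcal O(\sqrt T)$ regret.

## VI. Conclusion

Under Assumptions III.1 and III.2, censored QC-ODKLA with a sufficiently large fixed word length has optimal worst-case regret $\Theta(\sqrt{T\log T})$. Recovering $\sqrt T$ takes $\log_2\log T\pm\mathcal O(1)$ bits per coordinate, and too narrow a range can cause a divergence that no later data reverses. The results are asymptotic, and we have not optimized the constants. Ridge terms, time-varying parameters and the exact regret on rings below the bit threshold remain open.

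## Appendix

### A. Proof of Lemma IV.3

We use units of $V$ and consider times $t\ge t_0$. Put $r_t=\max\{\|h_t^\circ\|^{1/3},\|\gamma_t\|^{1/2},\|p_t^\circ\|\}$. By (13), $\bar h$ changes by at most $3$ per round.

*Step 1: a large state increases $\Phi$.* Since $p$ moves by at most $1$ per round, (6) and (13) give

$$h_{t+k}^\circ=h_t^\circ-k\gamma_t-\tfrac12k(k+3)Pp_t+\mathcal O(k^3).$$

For vectors $x_0,x_1,x_2$ and $n\ge3$,

$$\frac1n\sum_{k=0}^{n-1}\|x_0+kx_1+k^2x_2\|\ge c\big(\|x_0\|+n\|x_1\|+n^2\|x_2\|\big).$$

To see this, interpolate at $k$, $k+\lfloor n/3\rfloor$ and $k+2\lfloor n/3\rfloor$, and average over $0\le k<\lfloor n/3\rfloor$.

When $r_t\ge n$, the average of $\|h_{t+k}^\circ\|$ over $0\le k<n$ is therefore at least $cn^2r_t-Cn^3$. Consequently there are $C_1,n_0$ such that, if $n\ge n_0$, $r_t\ge C_1n$ and $|\bar h_t|\le n^3$, then

$$\sum_{k=0}^{n-1}\|h_{t+k}\|_1\ge4n^4,\qquad\Phi_{t+n}\ge\Phi_t+n^4.\tag{18}$$

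The second inequality follows from the first and (14), because $\sum_k|\bar h_{t+k}|\le2n^4$.

*Step 2: iteration.* By (15), $\Phi_t\le C(1+r_t^4)$. Choose $C_2\ge1$ so that $\Phi_t\ge C_2n^4$ implies $r_t\ge C_1n$. Call $(t,n)$ *escaping* if $n\ge n_0$, $\Phi_t\ge C_2n^4$ and $|\bar h_t|\le n^3$.

Fix $\epsilon>0$ with $(1+2\epsilon)^4\le1+1/C_2$, and enlarge $n_0$ so that $n_0\ge1/\epsilon$. By (18), if $(t,n)$ is escaping, then so is $(t+n,\lceil(1+\epsilon)n\rceil)$.

We obtain consecutive windows with geometrically growing lengths. If $T\ge\max\{2t,t+n\}$, the last window completed by time $T$ has length at least $cT$. Now (18), $\theta_{s+1}=h_s+p_s$ and $\|p_s\|_\infty\le s$ give (16), provided $T$ exceeds a constant.

*Step 3: an escaping pair exists.* Let $n=\lceil(7\Lambda)^{1/3}\rceil$ and $I=[t_0,t_0+2\Lambda]$, with $\Lambda_0$ large. On $I$ we have $|\bar h_t|\le n^3$, and (14) gives $\Phi_t\ge\Lambda^{5/4}/2$. Suppose that $\Phi_t<C_2n^4$ throughout $I$.

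Put $n'=\lceil C_2^{1/4}\rceil n$. For $t\le t_0+\Lambda$ we must have $r_t<C_1n'$, since otherwise (18) would give $\Phi_{t+n'}\ge C_2n^4$. Thus $\|h_t^\circ\|=\mathcal O(\Lambda)$ on the first half of $I$. Summing (14) over that half gives $\sum q_t=\mathcal O(\Lambda^{4/3})$.

Some block of $\lceil\Lambda^{5/12}\rceil$ consecutive rounds in $(t_0,t_0+\Lambda]$ therefore has average $q_t=\mathcal O(\Lambda^{1/3})$. On this block the average of $\|p_t^\circ\|$ is $\mathcal O(\Lambda^{1/6})$, so $\gamma_t$ varies by $\mathcal O(\Lambda^{7/12})$. Summing the mean-zero part of (13) shows that the average of $\gamma_t$ over the block also has norm $\mathcal O(\Lambda^{7/12})$. Hence $\|\gamma_t\|=\mathcal O(\Lambda^{7/12})$ throughout the block.

At a round of the block with $\|p_t^\circ\|=\mathcal O(\Lambda^{1/6})$, (15) gives $\Phi_t=\mathcal O(\Lambda^{7/6})$. This contradicts $\Phi_t\ge\Lambda^{5/4}/2$. So $(t,n)$ is escaping for some $t\in I$, and Step 2 applies. ∎

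### B. Proof of Lemma V.2

We use zero-input streams.

*The first bound.* If every $w_t$ is a constant vector, the agents stay identical and the coupling vanishes. For $w_t=(-1)^ta_-\mathbf1$, (7) gives regret at least $Lma_-^2\lfloor T/2\rfloor\ge cNT/\eta$.

Alternatively, let $m_+=\max_im_i$. Use $w_t=-a_-\mathbf1$ for $n=\min\{T,\lceil m_+\rceil\}$ rounds and $w_t=0$ afterwards. The regret against $\boldsymbol\phi(\mathbf0)$ is

$$\frac m{m_+}\sum_{t=1}^n\Big(1-\frac{t-1}{m_+}\Big)\ge cN\min\{\eta,T\}.$$

*The second bound.* By the first bound, we may assume $\Delta\ge Ca$ for a large constant $C$. Use $w_t=0$ before $t_2=\lfloor T/2\rfloor$. Then $\theta_{t_2}=\gamma_{t_2}=0$, and $p_{t_2}$ is $0$ or $(\Delta/2)\mathbf1$.

For $t\ge t_2$, let $s_t=\theta_t/\|\theta_t\|_\infty$, except that $s_{t_2}$ is any mean-zero vector of sup-norm one. Choose $w_t\in\{a_-s_t/2,\ a_-s_t\}$ so that $\|\theta_{t+1}\|_\infty\ge a_-/4$. One choice works, since the two outcomes are $a_-/2$ apart. Each $\theta_{t+1}$ has mean zero. It therefore has entries of both signs, and its spread exceeds $a_-/4$.

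Call round $t\ge t_2$ *quiet* if $p_t$ and $p_{t+1}$ are both constant vectors. In such a round $u_t$ is constant. It is nonzero, since the spread prevents all agents from being censored. So all agents transmit the same value. By monotonicity, $Q$ is constant near $-\bar p_t$, and

$$\bar p_{t+1}=\bar p_t+Q(-\bar p_t).$$

All public values lie in $(\Delta/2)\mathbb Z$. Thus, in a quiet round:

- If $|\bar p_t|>v$, then $|\bar p|$ decreases by $V$.
- If $|\bar p_t|\le v$, then $\bar p_{t+1}\in\{0,\pm\Delta/2\}$.
- If $\bar p_t=\pm\Delta/2$, then $\bar p_{t+1}=0$.
- The case $\bar p_t=0$ is impossible, because $Q$ jumps at $0$.

A run of quiet rounds therefore contains at most two with $|\bar p_t|\le v$. The integer $\lceil(|\bar p_t|-v)_+/V\rceil$ starts at zero. It rises only in nonquiet rounds, by at most one, and it falls by one in each quiet round with $|\bar p_t|>v$. Hence at least $(n-2)/4$ of the first $n$ rounds from $t_2$ are nonquiet. A nonconstant $p_t$ satisfies $\|Pp_t\|\ge c\Delta$, so $\sum_{t<T}\|Pp_t\|\ge c\Delta T$.

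Taking differences in (6) gives

$$P(2p_t-p_{t-1})=-(\theta_{t+1}-2\theta_t+\theta_{t-1})-(w_t-w_{t-1}).$$

Since $Pp_1=0$, it follows that $\sum_{t<T}\|Pp_t\|\le4\sum_{t\le T}\|\theta_t\|+2aT$. Thus $\sum_t\|\theta_t\|\ge c\Delta T$. Finally, $\langle w_t,\theta_t\rangle\ge ca_-\|\theta_t\|$, and (7) proves the bound.

On an even ring with $\kappa=1$, start with $s_{t_2}=((-1)^i)_i$. All variables then depend only on the parity of $i$. On such vectors the weights are $(\frac12,\frac12)$, and $P$ acts as $\frac25\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. The constants are therefore absolute. ∎

### C. Proof of Theorem V.3

*Lower bound.* Fix $\eta$ and $v\ge a$. We may assume $\mathcal R^*(T)\le\sqrt T\ln T$. For large $T$, Lemma V.2 then forces $T^{1/3}\le\eta\le T^{2/3}$, so its second bound applies as well.

We claim that $v>c_1a\ln T$ for a small constant $c_1\le1$. Suppose otherwise. Then $cT^{-2/3}\le V\le T^{-1/4}$. Fix a constant $\Lambda$ that is large enough for Lemma IV.4 and satisfies $\Lambda^5>\sqrt{2L}(\Lambda+1)$. Let $t_1$ be the first round with $\alpha\beta^{t_1}\le\Lambda^5V$. Then $t_1=\Theta(\ln T)$, with constants independent of $c_1$. For small $c_1$ we therefore have $(t_1-1)a_-\ge\Lambda V$.

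Choose a nonconstant $s\in\{-1,1\}^N$. Use the zero-input stream with $w_t=-\Lambda Vs/(t_1-1)$ for $t<t_1$. By induction, $\|\mathbf h_{i,t}\|_2\le\sqrt{2L}(\Lambda+1)V$ in these rounds, so nobody transmits. Thus $\theta_{t_1}=\Lambda Vs$, and Lemma IV.4 applies.

From round $t_1$ on, take $\ell'_{i,t}=\operatorname{sign}\theta_{i,t}$. By (7), the regret is at least $cVT^4-\mathcal O(V\ln T)\ge T^3$. This contradiction proves the claim.

It follows that $\Delta\ge c2^{-b}\ln T/\eta$. Lemma V.2 now gives

$$\mathcal R^*(T)\ge c\Big(\eta+\frac{T(1+2^{-b}\ln T)}\eta\Big)\ge c\sqrt{T(1+2^{-b}\ln T)}.$$

*Upper bound.* Let $\sqrt T\le\eta\le T$. Let $t_0$ be the first round with

$$\alpha\beta^{t_0}\le\zeta:=\sqrt{2L}\,(at_0+\Delta/2).$$

Then $t_0=\mathcal O(\ln T)$, uniformly in $\Delta$. Before $t_0$ nobody transmits, and $\|h_t\|_\infty\le at+\Delta/2\le\zeta$. From $t_0$ on, every censored entry has modulus at most $\zeta$ as well.

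Choose $b_0$ with $2^{b_0}\ge4A\sqrt{2L}$. For $b\ge b_0$,

$$A(a+2\zeta)\le Aa\big(1+2\sqrt{2L}\,t_0\big)+v/2.$$

So Lemma IV.1 applies whenever $v\ge C_3a\ln T$, for a suitable constant $C_3$. It gives $\sum_tE_t\le T\Delta/2+\alpha/(1-\beta)$. Take $v=C_3a\ln T$ and $\eta=\sqrt{T(1+2^{-b}\ln T)}$, and apply Lemma V.1. ∎

### D. Proof of Theorem V.4

*Part 1.* Here $V=\Theta(T^{-1/2})$. Work in units of $V$, and let $t_1=\Theta(\ln T)$ be the first round with $\tau_{t_1}\le\ln^2T$. Until someone transmits, $\|\mathbf h_{i,t}\|_2\le\sqrt{2L}(2t+1)$. Hence, for large $T$, nobody transmits before $t_1$.

During these rounds the actual predictions are $\mathcal O(t_1/\eta)$. The logistic loss has derivative $-y/2+\mathcal O(|f|)$ at prediction $f$. The first cosine coordinate therefore satisfies

$$\theta_{i,t_1}=\frac1{2m_i\sqrt L\,V}\sum_{t<t_1}y_{i,t}\cos(\boldsymbol\omega_1^\top\mathbf x_{i,t})+o(1).$$

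The prefactor is $\Theta(1)$. The $N$ sums are independent, and their terms are i.i.d., centered and of positive variance.

Take $\Lambda=t_1^{0.501}$. Then $\Lambda^{0.99}=o(\sqrt{t_1})$, $\sqrt{t_1}=o(\Lambda)$ and $\ln^2T=o(\Lambda^5)$. By the central limit theorem, the hypotheses of Lemma IV.4 hold with probability $1-2^{1-N}-o(1)$.

On that event, in the original units, $\sum_{t,i}\|\boldsymbol\theta_{i,t}\|_2\ge cVT^4$. The matching upper bound holds always, because $\|\theta_t\|_\infty=\mathcal O(Vt^3)$. It also gives $\mathcal R(T)=\mathcal O(T^{7/2})$.

Almost surely the vectors $\pm\boldsymbol\omega_l$ are distinct. For $\boldsymbol\theta\ne\mathbf0$, the function $\boldsymbol\theta^\top\boldsymbol\phi$ is then real analytic and not identically zero, so it vanishes only on a null set. Compactness gives $\mathbb E_{\mathbf x}|\boldsymbol\theta^\top\boldsymbol\phi(\mathbf x)|\ge c\|\boldsymbol\theta\|_2$.

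Averaged over the label, the loss at prediction $f$ is $\ln(2\cosh(f/2))\ge|f|/2$. Each iterate is independent of the current sample. Comparing with $\boldsymbol\theta^\star=\mathbf0$ gives

$$\mathbb E\,\mathcal R(T)\ge c\sum_{t,i}\mathbb E\|\boldsymbol\theta_{i,t}\|_2-NT\ln2\ge cT^{7/2}.$$

*Part 2.* Without censoring, $A(a+\Delta)\le v/3+v/2$, so Lemma IV.1 gives $E_t\le\Delta/2=\mathcal O(1/\eta)$. Without quantization, $Q$ is the identity, so $E_1=0$ and $E_{t+1}\le\alpha\beta^t$. The proof of Lemma V.1 applies in both cases. ∎

### E. Proof of Theorem V.5

Here $m_i=5\eta$ and $a=a_-$. The eigenvalues of $P$ are $\frac45\sin^2(\pi k/N)$ for $0\le k<N$.

*Step 1: resonance overloads a narrow range.* We show that, if $N$ exceeds an absolute constant and $v\le caN$, then a prefix whose length depends only on $N$ reaches the hypotheses of Lemma IV.3.

Work in units of $V$. Let $\psi_i=\cos(2\pi i/N)$. This is an eigenvector with $\|\psi\|^2=\frac12$ and eigenvalue $\mu=\sin^2\vartheta=\Theta(N^{-2})$. Set

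$$n=\lfloor10^{-5}/\mu\rfloor,\qquad\varepsilon=\frac1{4n\sqrt\mu}=\Theta(1/N),\qquad c_j=\cos j\vartheta.$$

For large $N$ we have $n\ge200$ and $n\sqrt\mu\ge3$.

Take $w_1=0$, and divide later rounds into blocks of length $n$. In the block following round $s$, use $w_{s+j}=\sigma\varepsilon c_j\psi$ for $1\le j\le n$, with a sign $\sigma$ chosen below. This zero-input stream is admissible when $\varepsilon V\le a$, which follows from $v\le caN$.

Since $\bar\theta_t=0$, we have $\bar h_t=-\bar p_t$. Put $\Psi_t=\Phi_t-\bar p_t^2/2$. The increment of $-\bar p_t^2/2$ is at least $\bar u_{t-1}\bar h_{t-1}-\frac12$. Using $p_t=\theta_t-e_t$ and $\|e_t\|_1\le\|h_{t-1}\|_1+1$ in (12) gives

$$\Psi_t-\Psi_{t-1}\ge(1-\varepsilon)\|e_t\|_1-\langle\theta_t,w_t\rangle-32.\tag{19}$$

Expand $-\sum\langle\theta_t,w_t\rangle$ over the block using (9). There are three contributions.

The inputs and errors from rounds up to $s$ contribute $\sigma$ times a number known before the block. Choose $\sigma$ to make this contribution nonnegative.

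The errors inside the block contribute at least $-2\varepsilon n\sqrt\mu\sum\|e_t\|_1=-\frac12\sum\|e_t\|_1$. Here we used $|\delta_j(\mu)|\le2\sqrt\mu$ for $j\ge1$ and $|\langle\psi,e_t\rangle|\le\|e_t\|_1$.

The inputs inside the block contribute $\frac{\varepsilon^2}2\sum_{j<l}c_jc_lk_{l-j}(\mu)$. By (8), $|k_j-\cos j\vartheta|\le n\mu$ for $1\le j\le n$. Also $\sum_jc_j^2\ge n/2-1/(2\sqrt\mu)\ge n/3$. Therefore

$$\sum_{j<l}c_jc_lk_{l-j}\ge\frac12\Big(\Big|\sum_jc_je^{\mathrm ij\vartheta}\Big|^2-n\Big)-\frac{n^3\mu}2\ge\frac{n^2}{18}-\frac n2-\frac{n^3\mu}2\ge\frac{n^2}{20}.$$

This contribution is thus at least $\varepsilon^2n^2/40=1/(640\mu)\ge33n$.

Summing (19) shows that $\Psi$ gains at least $n$ per block, starting from $\Psi_1\ge-\frac12$. After a number of blocks depending only on $N$, we have $\Phi=\Psi+\bar h^2/2\ge\Lambda^{5/4}$ for $\Lambda=\max\{\Lambda_0,|\bar h|\}$. Since $|\bar h_t|\le t$, this $\Lambda$ is also bounded in terms of $N$.

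*Step 2: the lower bound.* Return to the original units. For bounded $N$, or for $\eta>T$, the claim follows from Lemma V.2 once $T\ge\max\{20,N+1\}$. Assume that $N$ is large and $\eta\le T$.

If $v\le caN$, follow the prefix of Step 1 by $\ell'_{i,t}=\operatorname{sign}\theta_{i,t}$. Since $\sqrt L\,V\ge1/(10T)$, Lemma IV.3 and (7) give regret at least $c(N)T^3$ for $T\ge T_0(N)$. This exceeds the claimed bound for large $T$.

Otherwise $\sqrt L\,\Delta\ge c2^{-b}N/\eta$, and Lemma V.2 gives

$$\mathcal R^*(T)\ge cN\Big(\eta+\frac{T(1+2^{-b}N)}\eta\Big)\ge cN\sqrt{T(1+2^{-b}N)}.$$

*Step 3: $A=\mathcal O(N)$.* Let $s_0=2/\sqrt5$ and $\vartheta(\varphi)=\arcsin(s_0\sin\varphi)$. For $j\ge1$, put

$$g_j(\varphi)=\sin\vartheta\,\cos^{j-2}\vartheta\;e^{\mathrm i(j+1)\vartheta}.$$

By (8), the circulant matrix $\delta_j(P)$ has symbol $-\operatorname{Im}g_j$ at frequency $2\varphi$. Its $\infty\to\infty$ norm is at most the sum of the moduli of the Fourier coefficients of $g_j$. We bound this sum by the standard Carlson–Beurling argument.

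Use a fixed smooth partition of unity to split $g_j$ into pieces supported within $2\pi/3$ of $0$ and of $\pi$. Let $g$ be the first piece, and let $\nu=s_0(j+1)$. On its support, $5^{-1/2}\le\cos\vartheta\le e^{-c\varphi^2}$ and $\vartheta'=s_0+\mathcal O(\varphi^2)$. Hence

$$|g|\le C|\varphi|e^{-cj\varphi^2},\qquad|g'-\mathrm i\nu g|\le C(1+j\varphi^2)e^{-cj\varphi^2}.$$

Their $L^2$ norms are $\mathcal O(j^{-3/4})$ and $\mathcal O(j^{-1/4})$. Cauchy–Schwarz with weights $1+(k-\nu)^2/j$, followed by Parseval's identity, gives $\sum_k|\hat g(k)|=\mathcal O(j^{-1/2})$. The second piece is handled in the same way with $-\nu$. The terms $j\le N^2$ therefore contribute $\mathcal O(N)$ to $A$.

The $\infty\to\infty$ norm of a circulant matrix is also at most the sum of the moduli of its eigenvalues. The remaining terms thus contribute at most

$$C\sum_{j>N^2}\sum_{k\ge1}\frac kNe^{-cjk^2/N^2}=\mathcal O(N).$$

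*Step 4: the upper bound.* We need a bound on (17) that does not depend on the spectral gap. For an eigenvalue $\mu\in(0,1)$, (9) reads $\theta=-Hw+Je$, with stable transfer functions

$$H(z)=\frac{z-1}{B(z)},\qquad J(z)=\frac{\mu(2z-1)}{B(z)},\qquad B(z)=(z-1)^2+\mu(2z-1).$$

For $|z|=1$, put $s=|z-1|^2\in[0,4]$. Direct calculation gives

$$|B|^2=(1-\mu)(s-\mu)^2+\mu^3,\qquad\operatorname{Re}H=\frac{s(3\mu-s)}{2|B|^2},\qquad|J|^2\le\frac{9\mu^2}{|B|^2}.$$

If $\mu/2\le s\le2\mu$, then $s(3\mu-s)/2\ge5\mu^2/8$. Otherwise $|B|^2\ge\max\{s,\mu\}^2/128$, as one sees by treating $\mu\le\frac12$ and $\mu>\frac12$ separately. In both cases,

$$\operatorname{Re}H+192\ge|J|^2/16.$$

Set $w_t=e_t=0$ in (9) after time $T$, which leaves $\theta_1,\dots,\theta_T$ unchanged. Apply Parseval's identity with the bound $|J\hat e\hat w|\le|J|^2|\hat w|^2/16+4|\hat e|^2$, and sum over the nonconstant modes. This yields

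$$\sum_{t\le T}\langle w_t,\theta_t^\circ\rangle\le192\sum_{t\le T}\|w_t\|^2+4\sum_{t\le T}\|e_t\|^2.$$

By Step 3, $2^b\ge CN$ implies $2^b\ge4A$. Take $v=3Aa$. Lemma IV.1 then gives $\|e_t\|_\infty\le\Delta/2\le a$. Substituting into (17) gives $\mathcal R(T)\le CN(\eta+T/\eta)$ with an absolute constant. Setting $\eta=\sqrt T$ completes the proof. ∎
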